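# Inference After Biclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for biclustering promise that most rows and columns are eventually labelled correctly. They do not supply standard errors for the block means, or say how many labels are wrong in the matrix at hand. We treat both problems in a block model that specifies only the means of independent entries and a bound on their variances. We construct a polynomial-time estimator of the block means that is asymptotically equivalent to the estimator that knows the true classes. It works whenever consistent biclustering is possible, and no estimator works beyond that point. For binary networks, this lowers the degree needed for efficient estimation from $\omega(\log n)$ to $\omega(1)$. We then show that the confusion matrices of an arbitrary algorithm can be estimated from held-out data without ground truth. Finally, for almost every block model, we determine the local minimax rate for its parameters at every matrix shape and noise level.

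## 1. Introduction

An analyst who biclusters an $m\times n$ matrix $X$, of gene expression levels or legislative votes, say, reports labels for the rows and columns and a table of block means. Two questions follow. How accurate are the means? How many of the labels are wrong?

Flynn and Perry [13] proved that maximizing a profile likelihood mislabels a vanishing proportion of the rows and columns, even when the likelihood is misspecified. Their theorem leaves both questions open. It gives no limit law for the block means, and it measures error by confusion matrices that depend on the unknown classes.

Existing limit theory requires so much signal that, in effect, no label is wrong. Bickel, Choi, Chang and Zhang [6] treat binary networks whose degree grows faster than $\log n$. Brault, Keribin and Mariadassou [9] treat dense matrices from a known exponential family. Tang, Cape and Priebe [22] and Bonhomme and Manresa [8] rely on perfect classification for spectral estimators and panel data. Consistent biclustering needs much less signal. In the gap, the usual block means can have a bias that swamps their standard error.

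Our first contribution closes this gap. We replace the labels by signed weights that are nearly unbiased for the class indicators, whatever the noise distribution. The weighted block means are asymptotically equivalent to those computed from the true classes, and they yield the same confidence intervals. The signal condition is necessary as well as sufficient.

Our second contribution concerns weaker signal, where a fixed proportion of labels must be wrong. We give estimates and confidence sets for the confusion matrices of any labelling that is independent of the matrix being examined. We also characterize when this can be done at low signal.

Our third contribution is the minimax rate for the model parameters at every aspect ratio and noise level. For long matrices, such as the $39\times17{,}864$ microarray in [13], its exponent comes from the Alexander–Hirschowitz interpolation theorem [1].

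The closest earlier work on weak signal is by Bickel, Chen and Levina [5]. They obtain root-$n$ estimates for binary networks from subgraph counts, under a linear independence condition that excludes equal expected degrees. They do not obtain efficiency or treat confusion matrices. We borrow several other ideas:

- identification of latent classes from independent views [2, 3], and its use for estimating error rates without a gold standard [17, 21];
- signed corrections for misclassification [7], and orthogonal estimating equations with cross-fitting [10];
- the quadrant design of bi-cross-validation [20];
- multilinear statistics, which need only two moments [11];
- the link between tree counts and colour refinement [12, 15], and that between the generic rank of a moment map and sample complexity [4].

Conformal sets for individual cluster labels [18] address a complementary question.

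Section 2 defines the estimators, and Section 3 explains informally why they work. Section 4 states the theorems. Sections 5 and 6 cover computation and applications, and Section 7 discusses limitations. Proofs are in the appendix.

## 2. Estimation problem and estimators

As in [13], there are unknown class vectors $c\in[K]^m$ and $d\in[L]^n$ and an unknown matrix $M=[\mu_{ab}]$. We suppose that

$$
\mathrm E X_{ij}=\mu_{c_id_j},\qquad \operatorname{Var}X_{ij}\le\sigma^2 .\tag{2.1}
$$

The numbers $K$ and $L$ are fixed and known, and $|\mu_{ab}|<B$ for a known constant $B$. Write $p$ and $q$ for the class proportions, and put $Z=X-\mathrm EX$. The *oracle estimator* $\bar X_{ab}$ is the average of $X$ over the true block $(a,b)$. Its error scale and the signal strength are

$$
\epsilon=\frac{\sigma}{\sqrt{mn}},\qquad s=\frac{\min(m,n)}{\sigma^2}.
$$

Sparse Bernoulli or Poisson data with means $\rho M$ take this form after division by $\rho$. Then $\sigma^2\asymp1/\rho$, and for a square matrix $s$ has the order of the expected degree.

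### 2.1. Debiased block means

Choose any biclustering algorithm, which we call the *pilot*. Draw standard normal vectors $w\in\mathbb R^L$ and $w'\in\mathbb R^K$. Split the rows at random into halves, and likewise the columns. For each of the four quadrants $I\times J$, with opposite quadrant $I'\times J'$, proceed as follows.

1. Run the pilot on $I'\times J'$. Record its labels $(g,h)$, label proportions $(\tilde p,\tilde q)$ and block means $\tilde\mu_{ab}$.

2. Split $J'$ at random into $2K+1$ nearly equal folds $J_f$, indexed modulo $2K+1$. For $i\in I$, compute the scores $\xi_{if}=|J_f|^{-1}\sum_{j\in J_f}w_{h_j}X_{ij}$.

3. For an array of centres $y=(y_{af})$, define
$$
\phi^f_{ia}(y)=\prod_{a'\ne a}\ \prod_{k\in\{f+2a'-1,\ f+2a'\}}\frac{\xi_{ik}-y_{a'k}}{y_{ak}-y_{a'k}} .\tag{2.2}
$$
The factors use distinct folds, and none uses fold $f$. Starting from $y_{af}=\sum_b\tilde q_bw_b\tilde\mu_{ab}$, apply the simultaneous update
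$$
y_{af}\leftarrow\sum_{i\in I}\phi^f_{ia}(y)\,\xi_{if}\Big/\sum_{i\in I}\phi^f_{ia}(y)\tag{2.3}
$$
$\lceil\log_2 mn\rceil$ times. The row weights are $\phi_{ia}=\phi^0_{ia}(y)$.

4. Compute column weights $\psi_{jb}$ for $j\in J$ in the same way, using $I'\times J$, $g$ and $w'$.

5. Rename the classes so that the quadrant's pilot agrees best with one run of the pilot on all of $X$. Set $W^{ab}_{ij}=\phi_{ia}\psi_{jb}$ on $I\times J$.

Summing over the whole matrix, define

$$
\hat\mu_{ab}=\frac{\sum W^{ab}_{ij}X_{ij}}{\sum W^{ab}_{ij}},\qquad
\widehat{\mathrm{se}}_{ab}=\frac{\{\sum (W^{ab}_{ij})^2(X_{ij}-\hat\mu_{ab})^2\}^{1/2}}{\sum W^{ab}_{ij}} .
$$

A ratio with zero denominator may be given any value.

### 2.2. Tree moments

Now let $g\in[K]^m$ and $h\in[L]^n$ be fixed labellings, such as the output of an algorithm run on other data. Either may be constant. Their confusion matrices are

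$$
C_{ak}=\frac1m\sum_i\mathrm I(c_i=a,\,g_i=k),\qquad D_{bl}=\frac1n\sum_j\mathrm I(d_j=b,\,h_j=l).
$$

The parameter is $\theta=(M,C,D)$. It lies in the compact set $\Omega$ on which $|\mu_{ab}|\le B$ and each of $C,D$ is nonnegative with total one. Let $\operatorname{dist}$ denote Euclidean distance, minimized over renamings of the classes.

A *labelled tree* $T$ has $\alpha(T)$ row vertices $u$ and $\beta(T)$ column vertices $v$. Every edge joins vertices of different kinds, and every vertex carries a label $\ell$. Define

$$
t_T(\theta)=\sum_{(a_u),(b_v)}\prod_uC_{a_u\ell(u)}\prod_vD_{b_v\ell(v)}\prod_{uv\in T}\mu_{a_ub_v},
\qquad
\hat t_T=\frac1{m^{\alpha(T)}n^{\beta(T)}}\sum\prod_{uv\in T}X_{i_uj_v}.
$$

The last sum runs over distinct rows $i_u$ with $g_{i_u}=\ell(u)$ and distinct columns $j_v$ with $h_{j_v}=\ell(v)$.

Under independence, $\mathrm E\hat t_T=t_T^{m,n}(\theta)$. This polynomial is obtained from $t_T$ by replacing each power $C_{ak}^e$ by $\prod_{j=0}^{e-1}(C_{ak}-j/m)$, and similarly for $D$. Given a finite family of trees, collect these quantities in vectors, and let $\hat\theta$ minimize $|\hat t-t^{m,n}(\theta)|$ over $\Omega$.

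## 3. Heuristic justification

This section is informal. The rigorous counterparts are Lemmas A.1–A.3.

*Signed weights remove the bias of hard labels.* Mislabelling a proportion $x$ of the rows typically shifts the block means by order $x$. In general $x$ is at best exponentially small in $s$, while $\epsilon$ is polynomially small in $n$. This explains the logarithm in earlier work. Suppose instead that each centre $y_{af}$ is the expected score of class $a$ in fold $f$. The factors of (2.2) are independent, so $\mathrm E\phi_{ia}=\mathrm I(c_i=a)$ exactly.

*Estimating the centres costs nothing to first order.* Each wrong class is cancelled by two factors. An error $e$ in the centres therefore gives that class an expected weight of order $e^2$. The update (2.3) converges quadratically until it reaches the sampling error, whose square is negligible.

*Trees can isolate classes.* Averaging over labelled columns separates some row classes. Polynomials in those averages isolate them, which in turn separates more column classes. Each such operation attaches branches to a tree. An extra row vertex multiplies the variance by about $1+\sigma^2/m$, and an extra column vertex by about $1+\sigma^2/n$. The optimal rate comes from the cheapest trees that determine the parameter.

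## 4. Rigorous theoretical results

All quantities other than $K$, $L$ and $B$ may vary with $n$. The ratio $m/n$ is unrestricted.

### 4.1. Assumptions

- **(C1)** The entries are independent and satisfy (2.1), with $\sigma\ge1$.
- **(C2)** We have $m,n\to\infty$ and $(M,p,q)\to(M_0,p_0,q_0)$. The limiting proportions are positive, and $M_0$ has distinct rows and distinct columns.
- **(C3)** The signal diverges: $s\to\infty$.
- **(C4)** The variances in each block sum to at least a constant times $mn\sigma^2$, and for every $x>0$,
$$
\frac1{mn\sigma^2}\sum_{i,j}\mathrm E\big[Z_{ij}^2\,\mathrm I(|Z_{ij}|>x\sigma\sqrt{mn})\big]\to0 .
$$

When $m\asymp n$, (C3) is the sparsity condition of [13]. The Lindeberg condition there implies the one in (C4). Condition (C1) bounds each variance, whereas [13] bounds their average.

We call a pilot *consistent* if its mislabelled proportions tend to zero in probability under (C1)–(C3). Section 5 supplies one.

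### 4.2. Oracle inference

**Theorem 4.1.** *Assume (C1)–(C3) and use a consistent pilot. Then, up to a renaming of the classes:*

*(a) For every block, $\hat\mu_{ab}=\bar X_{ab}+O_P(\epsilon/\sqrt s)$.*

*(b) For any bounded nonrandom covariate $(u_i)$, and either set of row weights,*
$$
\sum_iu_i\phi_{ia}=\sum_iu_i\,\mathrm I(c_i=a)+O_P(\sqrt{m/s}).
$$
*The analogous statement holds for columns.*

*(c) If (C4) also holds, the ratios $(\hat\mu_{ab}-\mu_{ab})/\widehat{\mathrm{se}}_{ab}$ converge jointly to independent standard normal variables.*

Part (b) covers the class proportions and comparisons of covariates between classes. The next result shows that (C3) cannot be weakened.

**Theorem 4.2.** *Let $K,L\ge2$, let the noise be $N(0,\sigma^2)$, and suppose that $s$ is bounded. Fix any limit allowed by (C2). No estimator equals $\bar X+o_P(\epsilon)$ up to renaming along all sequences with that limit. No biclustering is consistent along all such sequences either.*

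The debiasing is also needed.

**Proposition 4.3.** *Let $m=n$, let $M=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with classes of equal size, and let $s\to\infty$. Maximize the Gaussian profile likelihood of [13] over labellings with proportions above $1/4$. The largest error of the fitted block means, divided by $\epsilon$, tends to infinity in probability in each of these cases:*

*(a) the noise is Gaussian and $\limsup s/\log n<1$;*

*(b) $\sigma\to\infty$, and $Z_{ij}$ equals each of $\pm3n$ with probability $\sigma^2/(18n^2)$ and is zero otherwise.*

Both cases satisfy (C1)–(C4). Case (b) permits any diverging $s=o(n)$, so with heavy tails the failure extends far beyond logarithmic signal.

### 4.3. Confusion matrices

Given $\theta$, place all row classes in one cell and all column classes in another. Refine these partitions as follows, until nothing changes.

- Separate row classes $a,a'$ if $\sum_{b\in\mathcal B}D_{bl}(\mu_{ab}-\mu_{a'b})\ne0$ for some column cell $\mathcal B$ and label $l$.
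- Separate column classes $b,b'$ if $\sum_{a\in\mathcal A}C_{ak}(\mu_{ab}-\mu_{ab'})\ne0$ for some row cell $\mathcal A$ and label $k$.

Call $\theta$ *resolved* if $p$ and $q$ are positive and all final cells are singletons.

Suppose the proportions are positive and $M$ has distinct rows and columns. Then it suffices that $C$ has rank $K$. For $K=2$, this only asks that $g$ be correlated with the truth. It also suffices that the row means $\sum_bq_b\mu_{ab}$ are distinct, whatever the labels.

**Theorem 4.4.** *Assume (C1). There are constants $R=R(K,L)$ and $\Lambda_0=\Lambda_0(K,L,B)$ with the following properties. Use all labelled trees with at most $R$ edges, and put $\Delta^2=\Lambda_0\,\epsilon^2(1+1/s)^R$.*

*(a) For all $m,n,\theta$ and $\eta\in(0,1)$, the set $\{\theta'\in\Omega:|\hat t-t^{m,n}(\theta')|\le\Delta/\sqrt\eta\}$ contains $\theta$ with probability at least $1-\eta$.*

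*(b) For every compact set of resolved parameters there are $\Lambda$ and $n_0$ such that, for $\theta$ in that set and $m,n\ge n_0$,*
$$
\mathrm E\operatorname{dist}(\hat\theta,\theta)^2\le\Lambda\Delta^2 .
$$
*Whenever the set in (a) contains $\theta$, it lies within distance $\Lambda\Delta/\sqrt\eta$ of $\theta$.*

*(c) Let $\theta_0$ be unresolved, with positive proportions and with distinct rows and columns in its mean matrix. There is $\kappa>0$ such that, if $m,n\to\infty$ and $\sqrt{mn}\le\kappa\sigma^2$, neither $M$ nor $C$ has a uniformly consistent estimator on any neighbourhood of $\theta_0$. This holds even for Gaussian noise.*

Thus, at any fixed signal strength, a resolved parameter can be estimated at the oracle rate $\epsilon$. This includes the misclassification rates, which are Lipschitz functions of $C$ and $D$.

### 4.4. The minimax rate

Take $g$ and $h$ constant, so that $\theta=(M,p,q)$. Call a finite family $\mathcal F$ of trees, each with at least one edge, *determining* if $(t_T)_{T\in\mathcal F}$ has an injective differential at almost every $\theta$. Define

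$$
\delta_T=\epsilon\Big(1+\frac{\sigma^2}m\Big)^{\frac{\alpha(T)-1}2}\Big(1+\frac{\sigma^2}n\Big)^{\frac{\beta(T)-1}2},
\qquad
\delta=\min_{\mathcal F\text{ determining}}\ \max_{T\in\mathcal F}\delta_T .
$$

Let $r$ be the least degree for which polynomials on $\mathbb R^K$ can interpolate arbitrary values and gradients at $L$ generic points. If $L=1$, then $r=1$. If $L\ge2$, the Alexander–Hirschowitz theorem [1] gives

$$
r=\min\Big\{k\ge3:\binom{K+k}{k}\ge L(K+1)\Big\},
$$

except that $r$ is one larger when $(K,L)$ is $(2,5)$, $(4,7)$ or $(4,14)$.

**Theorem 4.5.** *Almost every $\theta_0$ has a neighbourhood $\mathcal N$ with the following property. Along any sequence with $m,n\to\infty$ and $\sigma\ge1$, some estimator of $\theta$ has error $O_P(\delta)$, uniformly over $\mathcal N$ and over noise satisfying (C1). No estimator has error uniformly $o_P(\min\{\delta,1\})$. If $m\le n$ and $\sigma^2=O(n)$, then*

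$$
\delta\asymp\frac{\sigma}{\sqrt{mn}}\Big(1+\frac{\sigma^2}{m}\Big)^{(r-1)/2},\tag{4.1}
$$

*and the lower bound holds for $M$ alone.*

For example, let $K=L=2$ and $m\le n$. The trees with at most three edges are determining: the stars give the proportions and marginal means, and the three-edge path gives the interaction. Since $r=3$, we get $\delta=\epsilon(1+\sigma^2/m)$ for every $\sigma$. For a square matrix, the parameters are estimable exactly when $\sigma^2=o(n^{4/3})$, although consistent biclustering stops at $\sigma^2\asymp n$.

## 5. Computation

Apart from the pilot, the estimator of Section 2.1 needs a bounded number of passes over $X$ and $O\{(m+n)\log mn\}$ further operations. It does not use $\sigma$.

A consistent pilot can be built from Grothendieck's inequality, following Guédon and Vershynin [16]. Let $\mathcal G$ be the convex set of matrices $[\langle u_i,v_j\rangle]$ with $|u_i|,|v_j|\le1$, and put $\|A\|_{\mathcal G}=\max_{G\in\mathcal G}\langle A,G\rangle$.

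1. Minimize $\|X-\Theta\|_{\mathcal G}$ over $\Theta\in B\sqrt L\,\mathcal G$, to additive accuracy one. This is a semidefinite program.
2. Among the rows of the solution $\hat\Theta$, choose the $K$ centres with the smallest $k$-means cost. Label each row by its nearest centre, and treat the columns likewise.

**Proposition 5.1.** *This polynomial-time pilot is consistent.*

## 6. Applications

### 6.1. Networks

**Corollary 6.1.** *Let $X$ be symmetric with $c=d$, and ignore its diagonal. Assume (C1) above the diagonal, together with (C2) and (C3). Then a polynomial-time estimator satisfies Theorem 4.1(a) and (b).*

Consider a binary stochastic block model with edge probabilities $\rho M$. Whenever $n\rho\to\infty$, its edge probabilities and class proportions can be estimated with the same limit law as if the classes were observed. The corresponding result in [6] requires $n\rho/\log n\to\infty$.

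### 6.2. Auditing an algorithm

Withhold $n'$ columns and run any algorithm on the rest, for instance the Kernighan–Lin heuristic of [13]. Conditionally on its row labels $g$, apply Theorem 4.4 to the withheld columns with $h$ constant. This gives a confidence interval for the misclassification rate of $g$, with no assumption about how $g$ was computed.

On compact sets of resolved parameters, little data needs to be withheld. If $\sigma$ is bounded, a fixed number of columns gives accuracy $O_P(m^{-1/2})$. If $\sigma^2\asymp m\asymp n$, then $n'=n^{1-\kappa}$ columns give consistency for any $0<\kappa<1/(R+1)$.

## 7. Discussion

Oracle inference for block means requires no more signal than consistent biclustering. Below that level, the parameters and the errors of a given labelling often remain estimable.

We have assumed known class counts, independent entries and an entrywise variance bound. The tree families in Theorem 4.4 are large, and its confidence sets are conservative and require $\sigma$. Theorem 4.5 is local and omits a null set of parameters. We have not studied finite-sample performance numerically, and the smallest asymptotic variance at fixed $s$ remains open.

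## Appendix A. Proofs and additional theoretical results

Below, $\Lambda$ and $\kappa$ are positive constants that may change between occurrences.

### A.1. Proof of the oracle theorem

**Lemma A.1.** *For $i\le N$, let $\xi_{if}=x_{c_if}+z_{if}$, where the $z_{if}$ are independent and centred with variance at most $v\le1$. Suppose every class has at least $\kappa N$ members, $|x_{af}|\le1/\kappa$, and $|x_{af}-x_{a'f}|\ge\kappa$ for $a\ne a'$. Let $N\to\infty$ and put $\omega=\sqrt{v/N}$. Start (2.3) within $o(1)$ of $x$ and run it $\tau$ times, where $2^{-\tau}=O(\omega)$. Then:*

*(i) $N^{-1}\sum_i\{\phi_{ia}-\mathrm I(c_i=a)\}^2=O_P(v)$;*

*(ii) $N^{-1}\sum_iu_i\{\phi_{ia}-\mathrm I(c_i=a)\}=O_P(\omega)$ for bounded nonrandom $u_i$;*

*(iii) $N^{-1}\sum_{i:c_i=a'}\phi_{ia}=O_P(\omega\sqrt v)$ for $a'\ne a$.*

*Proof.* For a set $S$ of folds, write $z_i^S=\prod_{f\in S}z_{if}$. If $S$ is nonempty, independence gives

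$$
N^{-1}\sum_{i:c_i=a'}u_iz_i^S=O_P(v^{|S|/2}N^{-1/2}).\tag{A.1}
$$

Let $\zeta$ be the largest absolute value of these averages when $u_i=1$. Then $\zeta=O_P(\omega)$.

Suppose $e=\max|y_{af}-x_{af}|\le\kappa/4$. For $i$ in class $a'$, expand

$$
\phi^f_{ia}(y)=\sum_S\gamma_Sz_i^S .
$$

The coefficients are bounded, and they are the same for all $i$ in that class. If $a'=a$, then $\gamma_\emptyset=1+O(e)$. If $a'\ne a$, two factors of (2.2) have constant terms of size $O(e)$, so

$$
\gamma_\emptyset=O(e^2),\qquad \gamma_S=O(e)\quad\text{when }|S|=1.\tag{A.2}
$$

These bounds are deterministic, so they also hold when $y$ depends on the data. Since $\phi^f$ omits fold $f$, they imply

$$
N^{-1}\sum_i\phi^f_{ia}(y)(\xi_{if}-x_{af})=O(e^2+\zeta),\qquad
N^{-1}\sum_i\phi^f_{ia}(y)\ge\kappa-O(e+\zeta).
$$

While $e$ and $\zeta$ are below a small constant, one update therefore gives an error of at most $\Lambda(e^2+\zeta)\le e/2+\Lambda\zeta$. By induction, with probability tending to one, the final error is at most $2^{-\tau}+2\Lambda\zeta=O_P(\omega)$.

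For (i), use $|\phi_{ia}-\mathrm I(c_i=a)|\le\Lambda(e+\sum_{S\ne\emptyset}|z_i^S|)$. Part (ii) follows from the expansion and (A.1). By (A.1) and (A.2), the average in (iii) is $O_P(e^2+e\omega+v/\sqrt N)=O_P(\omega\sqrt v)$. ∎

*Proof of Theorem 4.1.* For almost every $w$, the numbers $\sum_bq_{0b}w_b[M_0]_{ab}$ are distinct in $a$, and they remain so after any permutation of $w$. Fix such a $w$, and similarly $w'$.

With probability tending to one, step 5 gives all four pilots the true class names, up to one common renaming. We may therefore analyse the version in which each pilot is renamed using the truth. Conditionally on the random splits, the weights for $I\times J$ are then independent of the entries in $I\times J$.

Condition also on the pilot for $I'\times J'$ and its data. The scores $\xi_{if}$ are independent, with variance at most $v=\Lambda\sigma^2/n$. Their class means are

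$$
x_{af}=|J_f|^{-1}\sum_{j\in J_f}w_{h_j}\mu_{ad_j}.
$$

The folds are random and the pilot is consistent, so these means approach the distinct numbers above. The pilot's block means are consistent by Lemma A.4, so the starting centres approach the same numbers. Lemma A.1 thus applies with $\omega\asymp\epsilon$ and $v=O(1/s)$. It applies to the columns in the same way. Its part (ii) proves (b).

Fix $(a,b)$, and write $W_{ij}=W_{ij}^{ab}$ and $\chi_{ij}=\mathrm I(c_i=a,d_j=b)$. Lemma A.1(i) gives

$$
\sum(W_{ij}-\chi_{ij})^2=O_P(mn/s).\tag{A.3}
$$

On each quadrant,

$$
\sum W_{ij}(X_{ij}-\mu_{ab})=\sum\chi_{ij}Z_{ij}+\sum(W_{ij}-\chi_{ij})Z_{ij}
+\sum_{a',b'}(\mu_{a'b'}-\mu_{ab})\sum_{i:c_i=a'}\phi_{ia}\sum_{j:d_j=b'}\psi_{jb}.
$$

By independence and (A.3), the second term is $O_P(\sigma\sqrt{mn/s})=O_P(mn\epsilon/\sqrt s)$. Each nonzero summand of the third term has $a'\ne a$ or $b'\ne b$. Lemma A.1(iii) bounds the corresponding factor and part (i) bounds the other, giving the same order.

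Finally, (A.3) gives $\sum W_{ij}=\{1+O_P(s^{-1/2})\}\sum\chi_{ij}$. Add the quadrants and divide. Since $\bar X_{ab}-\mu_{ab}=O_P(\epsilon)$, this proves (a).

For (c), let $V=\sum\chi_{ij}\operatorname{Var}Z_{ij}$. By (C4), $V^{-1/2}\sum\chi_{ij}Z_{ij}$ is asymptotically standard normal, and $V^{-1}\sum\chi_{ij}Z_{ij}^2\to1$ in probability. These sums are independent across blocks.

From (A.3) we have $\sum|W_{ij}^2-\chi_{ij}|=o_P(mn)$. Conditioning on the weights in each quadrant then gives $\sum|W_{ij}^2-\chi_{ij}|Z_{ij}^2=o_P(V)$. Also $\sum W_{ij}^2(\mu_{c_id_j}-\hat\mu_{ab})^2=o_P(mn)$, by (a) on the block and by (A.3) off it. Hence $\sum W_{ij}^2(X_{ij}-\hat\mu_{ab})^2=V\{1+o_P(1)\}$, and (c) follows from (a). ∎

*Proof of Corollary 6.1.* Split the vertices at random into four groups. For each unordered pair of groups, possibly equal, run the pilot on the rectangle between two other groups. Apply steps 2 and 3 to each group of the pair, using its entries in the pilot's columns. Give each ordered pair $i\ne j$ joining the two groups the weight $\phi_{ia}\phi_{jb}$. For step 5, Proposition 5.1 still holds, because Lemma A.4 applies to each triangle of $Z$.

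The preceding proof changes in two places. Symmetry at most doubles the conditional variance of the second term. Omitting the diagonal changes the third term by $\sum_i\phi_{ia}\phi_{ib}(\mu_{c_ic_i}-\mu_{ab})$. Summands with $c_i=a=b$ vanish, so Lemma A.1(i) and the Cauchy–Schwarz inequality bound this by $O_P(n/\sqrt s)$. Since $\sigma\ge1$, that is $O_P(n^2\epsilon/\sqrt s)$. ∎

### A.2. Proofs of the negative results

*Proof of Theorem 4.2.* Pass to a subsequence and transpose if necessary, so that $m\le n$. Fix $c$ and $M=M_0$, and draw the $d_j$ independently from $q_0$. A guarantee along all sequences satisfying (C2) holds uniformly over $|q-q_0|\le n^{-1/4}$. It would therefore hold under this prior.

Define $Y_j\in\mathbb R^K$ by

$$
Y_{ja}=\frac1{\sigma\sqrt{mp_a}}\sum_{i:c_i=a}(X_{ij}-\mu_{a1}).
$$

This vector is sufficient for $d_j$. Given $d_j$, it is normal with identity covariance and mean $O(\sqrt s)$. Call column $j$ *ambiguous* if $Y_j\in[1,2]^K$. With probability tending to one, at least $\kappa n$ columns are ambiguous. For each of them, every class has posterior probability at least $\kappa$. The $d_j$ are independent given $X$, so any labelling errs on a positive proportion of columns under every renaming.

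Next put $S=n^{-1/2}\sum_j\mathrm I(d_j=1)Y_{j1}$. Then $S=O_P(1)$ and

$$
\bar X_{11}-\mu_{11}=\epsilon S/(\sqrt{p_1}\,q_1).
$$

An estimator equivalent to the oracle would give $KL$ statistics, one of which is within $o_P(1)$ of $S$. Condition on $X$ and on the classes of the unambiguous columns. Up to a constant, $S$ is now a sum of independent terms bounded by $2/\sqrt n$, and its variance is bounded below. By the Berry–Esseen theorem, it falls within $x$ of any given number with probability at most $\Lambda x+o(1)$. Small $x$ gives a contradiction. ∎

*Proof of Proposition 4.3.* Write $\mathrm EX=uv^T$ with sign vectors $u,v$, and put $\xi_i=u_i(Xv)_i/n$. These variables are independent, with mean $1$ and variance $1/s$. The labelling $g=\operatorname{sign}(Xv)$, $h=v$ meets the size restriction with probability tending to one. Moreover,

$$
n^{-2}g^TXv=n^{-1}\sum_i|\xi_i|=1+2\,\mathrm E(\xi_1)_-+O_P(\epsilon).
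$$

Twice the Gaussian criterion is a weighted average of squared block means. At $(g,h)$ it is at least $(n^{-2}g^TXv)^2$, by Jensen's inequality. At the maximizer, some block mean therefore has absolute value at least $n^{-2}g^TXv$.

It remains to compare $\mathrm E(\xi_1)_-$ with $\epsilon=(ns)^{-1/2}$. In (a), $\mathrm E(\xi_1)_-=e^{-(1+o(1))s/2}\gg n^{-1/2}$. In (b), $\xi_1=-2$ with probability at least $(1+o(1))/(18s)$, so $\mathrm E(\xi_1)_-/\epsilon\ge\kappa\sqrt{n/s}=\kappa\sigma\to\infty$. ∎

### A.3. Proof of the confusion matrix theorem

**Lemma A.2.** *Under (C1), each labelled tree with at least one edge satisfies $\operatorname{Var}\hat t_T\le\Lambda(T,B)\,\delta_T^2$.*

*Proof.* Substitute $X=\mathrm EX+Z$. Then $\hat t_T-\mathrm E\hat t_T$ has one term for each nonempty set $S$ of edges. Suppose $S$ touches $\alpha$ row vertices and $\beta$ column vertices and has $k$ components, so that $|S|=\alpha+\beta-k$.

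Its term is a sum of at most $m^\alpha n^\beta$ products of $|S|$ distinct entries of $Z$, with coefficients $O(m^{-\alpha}n^{-\beta})$. Two products are uncorrelated unless they use the same entries, and each set of entries occurs at most $\alpha!\,\beta!$ times. The variance is therefore at most a constant times

$$
\frac{\sigma^{2|S|}}{m^\alpha n^\beta}
=\epsilon^{2k}\Big(\frac{\sigma^2}m\Big)^{\alpha-k}\Big(\frac{\sigma^2}n\Big)^{\beta-k}\le\delta_T^2,
$$

where we used $\epsilon^2\le\sigma^2/m$. ∎

**Lemma A.3.** *There is $R=R(K,L)$ such that the vector $t$ of labelled trees with at most $R$ edges has the following properties at every resolved $\theta_0$. Its differential is injective, and any $\theta\in\Omega$ with $t(\theta)=t(\theta_0)$ is a renaming of $\theta_0$.*

*Proof.* Root a tree at a row vertex. In the formula for $t_T$, fix the root's class to be $a$ and omit its factor of $C$. Call a linear combination of the resulting polynomials a *row feature* $\varphi(a;\theta)$. Define column features $\chi(b;\theta)$ similarly.

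Features include the constants. They are closed under products, by joining trees at their roots. By attaching a new root, they are also closed under

$$
\chi\mapsto\sum_bD_{bl}\mu_{ab}\chi(b),\qquad \varphi\mapsto\sum_aC_{ak}\mu_{ab}\varphi(a).
$$

The quantities

$$
\sum_aC_{ak}\varphi(a),\qquad\sum_bD_{bl}\chi(b),\qquad\sum_{a,b}p_aq_b\mu_{ab}\varphi(a)\chi(b)\tag{A.4}
$$

are linear combinations of the $t_T$.

At $\theta_0$, the indicator of each cell in each round of refinement is a feature. Indeed, if this holds in one round, the sums used in the next round are features. A new indicator is a product of at most $\max(K,L)$ affine functions of these sums and the old indicators.

There are at most $K+L$ rounds. We thus obtain features $\varphi_a$ and $\chi_b$ that equal the class indicators at $\theta_0$, using trees whose size is bounded in terms of $K$ and $L$. Compose each with $x\mapsto3x^2-2x^3$. The values at $\theta_0$ are unchanged, and the derivatives in $\theta$ now vanish there.

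With these features, the quantities (A.4) agree to first order at $\theta_0$ with $C_{ak}$, $D_{bl}$ and $p_aq_b\mu_{ab}$. This proves that the differential is injective.

Now suppose $t(\theta)=t(\theta_0)$. Write $\varphi=(\varphi_1,\dots,\varphi_K)$ and let $e_1,\dots,e_K$ be the coordinate vectors. For $R$ large enough,

$$
\sum_{a'}p_{a'}\prod_a|\varphi(a';\theta)-e_a|^2=0,\qquad \sum_{a'}p_{a'}\varphi(a';\theta)=p_0,
$$

since both identities hold at $\theta_0$. So each class of positive mass maps to a coordinate vector, and all $K$ coordinate vectors occur. After renaming, the $\varphi_a$ are therefore the class indicators at $\theta$ too. The same holds for the $\chi_b$. Now (A.4) gives $\theta=\theta_0$. ∎

*Proof of Theorem 4.4.* Trees without edges give nonrandom statistics. Lemma A.2 therefore gives $\mathrm E|\hat t-t^{m,n}(\theta)|^2\le\Delta^2$, and Markov's inequality proves (a).

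For (b), it suffices by the triangle inequality to prove

$$
\operatorname{dist}(\theta,\theta')\le\Lambda\,|t^{m,n}(\theta)-t^{m,n}(\theta')|\tag{A.5}
$$

for $\theta$ in the compact set, $\theta'\in\Omega$ and $m,n\ge n_0$. Suppose this fails for every $\Lambda$ and $n_0$, and take a convergent sequence of counterexamples. As $m,n\to\infty$, the map $t^{m,n}$ and its derivatives converge uniformly to those of $t$. By Lemma A.3, after renaming, $\theta$ and $\theta'$ have the same resolved limit $\theta_0$. Any limit of $(\theta-\theta')/|\theta-\theta'|$ then lies in the kernel of the differential at $\theta_0$, a contradiction.

For (c), we use a second moment argument of the kind in [19]. Write $\theta_0=(M,C,D)$. Let $\bar M$ replace $\mu_{ab}$ by its $p_aq_b$-weighted average over each pair of final cells, and put $H=M-\bar M$. Some cell is not a singleton, so $H\ne0$.

Since refinement has stopped, $\sum_{a\in\mathcal A}p_a\mu_{ab}$ is constant on each column cell. Hence $\sum_{a\in\mathcal A}p_aH_{ab}=0$. The sum $\sum_{b\in\mathcal B}D_{bl}H_{ab}$ is constant on $\mathcal A$ and has $p$-weighted average zero there. Together with the symmetric argument, this gives

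$$
\sum_{b\in\mathcal B}D_{bl}H_{ab}=0,\qquad\sum_{a\in\mathcal A}C_{ak}H_{ab}=0.\tag{A.6}
$$

Give each row a fixed cell $\mathcal A$ and label $k$, in limiting proportions $\sum_{a\in\mathcal A}C_{ak}$. Draw its class independently from $\mathcal A$, with probabilities proportional to $C_{ak}$. Treat the columns likewise. The realized parameter converges in probability to $\theta_0$.

Let $P$ be the resulting law of $X$ with $N(0,\sigma^2)$ noise, and let $\bar P$ be the law with $\bar M$ in place of $M$. For an independent copy $(c',d')$ of the classes,

$$
1+\chi^2(P\,\|\,\bar P)=\mathrm E\exp\Big\{\sigma^{-2}\sum_{i,j}H_{c_id_j}H_{c_i'd_j'}\Big\}
=\mathrm E\exp\{\sigma^{-2}\langle U,V\rangle\}.
$$

Here $U_{bb'}=\sum_iH_{c_ib}H_{c_i'b'}$, and $V_{bb'}$ is the centred number of columns with $(d_j,d'_j)=(b,b')$. By (A.6), centring does not change the inner product, and $U$ has mean zero. Apply Hoeffding's lemma to $V$, linearize with a standard normal $G\in\mathbb R^{L^2}$, and apply it to $U$. The last display is then at most

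$$
\mathrm E\exp\{\Lambda n|U|^2/\sigma^4\}\le\mathrm E\exp\{\Lambda mn|G|^2/\sigma^4\}.
$$

For small $\kappa$, the total variation distance between $P$ and $\bar P$ is thus at most $1/4$.

Choose $a$ for which row $a$ of $H$ is nonzero, and take $\lambda\ne1$ close to one. Divide that row of $H$ by $\lambda$, and multiply row $a$ of $C$ by $\lambda$. Within its cell, rescale each column of $C$ to restore the total $\sum_{a'\in\mathcal A}C_{a'k}$. This preserves (A.6), and we keep $\bar M$, so the new law $P'$ is also within $1/4$ of $\bar P$.

The mean matrix has changed. So has $C$, because (A.6) forces class $a$ to share a label with another class in its cell. For $\lambda$ close enough to one, neither change is a renaming. A uniformly consistent estimator of either matrix would distinguish $P$ from $P'$ with vanishing error, which is impossible. ∎

### A.4. Proof of the minimax rate

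Let $\mathcal M_k(M,q)$ list the sums $\sum_bq_bP(\mu_{\cdot b})$ over monomials $P$ of degree at most $k$, with $q$ unconstrained. Choose $\theta_0$ with positive proportions, distinct entries of $M$ and distinct row means. Require also that every $\mathcal M_k$ and every finite family of the $t_T$ has its maximal differential rank at $\theta_0$. These countably many conditions exclude a null set.

**The role of $r$.** By duality, the differential of $\mathcal M_k$ is injective exactly when values and gradients can be interpolated in degree $k$. It is therefore injective for $k=r$ and not for $k=r-1$.

The row means are distinct, so the features $\varphi_a$ in Lemma A.3 can be taken to be polynomials in the row mean. Their trees have one row vertex. The column feature

$$
y_a(b)=p_{0a}^{-1}\sum_{a'}p_{a'}\varphi_a(a')\mu_{a'b}
$$

agrees to first order with $(p_a/p_{0a})\mu_{ab}$. A tangent vector along which every $\sum_{a'}p_{a'}\varphi_a(a')$ is stationary has $\dot p=0$. If every $\sum_bq_bP(y(b))$ with $\deg P\le r$ is also stationary, the vector lies in the kernel of the differential of $\mathcal M_r$, and so vanishes. Hence some determining family has at most $r$ row vertices in each tree.

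The kernel for $\mathcal M_{r-1}$ contains a vector with $\dot M\ne0$. Indeed, if it contains a nonzero vector $(0,\dot q)$, then $\sum_b\dot q_b\,\partial_1P(\mu_{\cdot b})=0$ for $\deg P<r$. So it also contains the vector whose only nonzero components are $\dot\mu_{1b}=\dot q_b/q_b$.

The constant rank theorem now gives a smooth curve through $\theta_0$ along which

$$
p\text{ and }\mathcal M_{r-1}\text{ are constant},\qquad \dot M\ne0.\tag{A.7}
$$

If $\alpha(T)<r$, each column vertex has degree less than $r$, so $t_T$ is constant on this curve. Every determining family therefore contains a tree with at least $r$ row vertices. This proves (4.1).

**Upper bound.** Write $T'\preceq T$ if $\alpha(T')\le\alpha(T)$ and $\beta(T')\le\beta(T)$. Consider the span at $\theta_0$ of the differentials of trees with at most $\alpha$ row vertices and $\beta$ column vertices. Its dimension is bounded and monotone in $(\alpha,\beta)$, and each level set has finitely many minimal elements. Hence there is a finite family $\mathcal F_0$ such that, for every tree $T$,

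$$
dt_T(\theta_0)\in\operatorname{span}\{dt_{T'}(\theta_0):T'\in\mathcal F_0,\ T'\preceq T\}.\tag{A.8}
$$

The minimum defining $\delta$ is thus attained by a subfamily of $\mathcal F_0$. On a small closed convex neighbourhood $\mathcal N$, each of the finitely many determining subfamilies satisfies (A.5) for large $m,n$. Use the optimal subfamily and minimize over $\mathcal N$. Lemma A.2 gives error $O_P(\delta)$.

**Lower bound.** It suffices to work along a subsequence. After transposing if necessary, we may assume $m\le n$ and that one of three cases holds. Put $s'=n/\sigma^2$.

*Case 1: $s$ is bounded below.* Here $\delta\asymp\epsilon$. With Gaussian noise and known classes, shifting one mean by $\kappa\epsilon$ has Kullback–Leibler divergence $O(\kappa^2)$. Le Cam's two-point bound applies.

In the remaining cases $\sigma\to\infty$, and we use the following noise. Reveal each entry independently with probability $\pi=4B^2/\sigma^2$. Unrevealed entries are zero. A revealed entry equals $2B/\pi$ times a random sign with mean $\mu_{c_id_j}/(2B)$. This satisfies (C1).

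The revealed entries form a bipartite graph whose law does not depend on $\theta$. We compare $\theta_0$ with the point at time $u=\kappa\min(\delta,1)$ on a smooth curve. Even if the randomly drawn classes were disclosed, any $e$ edges and their endpoints would contribute divergence at most $\Lambda eu^2$.

*Case 2: $s\to0$ and $s'$ is bounded below.* Use the curve (A.7). Fix the row classes and draw the column classes independently from $q$. The columns are then independent. A column with fewer than $r$ revealed entries has the same law all along the curve. The total divergence is therefore at most

$$
\Lambda u^2n\sum_{k\ge r}\frac{k(m\pi)^k}{k!}\le\Lambda u^2ns^r\le\Lambda u^2/\delta^2 .
$$

For small $\kappa$, Le Cam's bound gives an error of order $u$ in $M$.

*Case 3: $s'\to0$.* On a further subsequence, the family $\mathcal F_-=\{T\in\mathcal F_0:\delta_T<\delta\}$ is fixed. It is not determining. The constant rank theorem gives a curve with nonzero velocity on which all its members are constant.

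Call $T$ *costly* if $T'\preceq T$ for some $T'\in\mathcal F_0\setminus\mathcal F_-$. If $T$ is not costly, (A.8) shows that adding it to $\mathcal F_-$ does not increase the maximal rank. Its differential then lies in the span of those of $\mathcal F_-$ wherever that family has maximal rank. So $t_T$ is constant on the curve.

Draw all classes independently from $p$ and $q$. Given the graph, its components are independent. The law of the signs on a tree component is determined by the values $t_T$ of its subtrees. Only costly trees and components containing cycles can therefore contribute to the divergence.

The expected number of trees in the graph with $\alpha$ rows and $\beta$ columns is

$$
\binom m\alpha\binom n\beta\alpha^{\beta-1}\beta^{\alpha-1}\pi^{\alpha+\beta-1}
\le\Lambda\sigma^2(\Lambda s)^\alpha(\Lambda s')^\beta .
$$

Since $s,s'\to0$, summing shows that the expected number of edges in costly tree components is at most

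$$
\Lambda\sum_{T'\in\mathcal F_0\setminus\mathcal F_-}\sigma^2s^{\alpha(T')}(s')^{\beta(T')}
\le\Lambda\sum_{T'\in\mathcal F_0\setminus\mathcal F_-}\delta_{T'}^{-2}\le\Lambda\delta^{-2}.
$$

Each edge of a component containing a cycle lies in a subgraph formed by a spanning tree and one more edge. The expected number of such edges is at most

$$
\Lambda\sum_{\alpha,\beta\ge2}(\alpha+\beta)\,\alpha\beta\,(\Lambda s)^\alpha(\Lambda s')^\beta=o(1).
$$

The divergence is thus at most $\Lambda u^2\{\delta^{-2}+o(1)\}=O(\kappa^2)$. The realized proportions differ from their expectations by $O_P(m^{-1/2})$. This is $o_P(u)$, because $\delta\ge\epsilon=(ms')^{-1/2}$ and $m\to\infty$. Le Cam's bound completes the proof of Theorem 4.5. ∎

### A.5. Additional technical results

Let $\|A\|_{\infty\to1}$ be the maximum of $u^TAv$ over sign vectors. It bounds the absolute sum of $A$ over any submatrix. The following estimate is a case of one by Gittens and Tropp [14].

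**Lemma A.4.** *Under (C1), $\mathrm E\|Z\|_{\infty\to1}\le3mn/\sqrt s$.*

*Proof.* The norm equals $\max_u\sum_j|u^TZ_{\cdot j}|$. For fixed $u$, the sum has expectation at most $n\sigma\sqrt m$. Let the $\varsigma_j$ be independent random signs. Symmetrization and contraction bound the expected maximal excess by

$$
2\,\mathrm E\max_u\sum_j\varsigma_j\,u^TZ_{\cdot j}=2\sum_i\mathrm E\Big|\sum_j\varsigma_jZ_{ij}\Big|\le2m\sigma\sqrt n .
$$

Adding the two bounds gives the result. ∎

*Proof of Proposition 5.1.* The matrix $\Theta=\mathrm EX$ lies in $B\sqrt L\,\mathcal G$. Grothendieck's inequality states that $\|A\|_{\mathcal G}\le2\|A\|_{\infty\to1}$. With Lemma A.4, it gives

$$
\|\hat\Theta-\Theta\|_F^2\le2B\sqrt L\,\|\hat\Theta-\Theta\|_{\mathcal G}
\le2B\sqrt L\,(2\|Z\|_{\mathcal G}+1)=o_P(mn).
$$

Taking the most accurate row of each class as a centre gives $k$-means cost at most $4\|\hat\Theta-\Theta\|_F^2$. So the squared distances between the rows of $\Theta$ and their assigned centres sum to $o_P(mn)$.

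Distinct rows of $\Theta$ are at least $\kappa\sqrt n$ apart. All but $o_P(m)$ rows lie within $\kappa\sqrt n/3$ of their centres, and such rows from different classes cannot share a centre. There are $K$ centres and $K$ classes of positive limiting proportion, so these rows are labelled correctly up to renaming. The same argument applies to the columns. ∎

## References

1. Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* 4.
2. Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
3. Anandkumar, A., Ge, R., Hsu, D. and Kakade, S. (2014). A tensor approach to learning mixed membership community models. *J. Mach. Learn. Res.* 15.
4. Bandeira, A., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A. and Wein, A. (2023). Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66.
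5. Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.
6. Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41.
7. Bolck, A., Croon, M. and Hagenaars, J. (2004). Estimating latent structure models with categorical variables: one-step versus three-step estimators. *Political Analysis* 12.
8. Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.
9. Brault, V., Keribin, C. and Mariadassou, M. (2020). Consistency and asymptotic normality of latent block model estimators. *Electron. J. Stat.* 14.
10. Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
11. Ding, J., Hopkins, S. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.
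12. Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64.
13. Flynn, C. and Perry, P. (2020). Profile likelihood biclustering. *Electron. J. Stat.* 14. arXiv:1206.6927.
14. Gittens, A. and Tropp, J. (2009). Error bounds for random matrix approximation schemes. arXiv:0911.4108.
15. Grebík, J. and Rocha, I. (2022). Fractional isomorphism of graphons. *Combinatorica* 42.
16. Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.
17. Hui, S. and Walter, S. (1980). Estimating the error rates of diagnostic tests. *Biometrics* 36.
18. Hur, Y., Nath, A. and Allen, G. (2026). Inference for clustering: conformal sets for cluster labels. arXiv:2604.03488.
19. Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.
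20. Owen, A. and Perry, P. (2009). Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Ann. Appl. Stat.* 3.
21. Steinhardt, J. and Liang, P. (2016). Unsupervised risk estimation using only conditional independence structure. *NeurIPS* 29.
22. Tang, M., Cape, J. and Priebe, C. (2022). Asymptotically efficient estimators for stochastic blockmodels: the naive MLE, the rank-constrained MLE, and the spectral estimator. *Bernoulli* 28.
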